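# Sharp worst-case limits of the loop expansion in weakly coupled spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop expansion of Ocker, Josić, Shea-Brown and Buice predicts the activity of a nonlinear spiking network from its connectivity. It is expected to work when synapses are weak and the mean-field state is stable. We determine how weak and how stable, in the worst case.

We consider $N$ linear-nonlinear-Poisson neurons started at a mean-field fixed point, with alpha-function synapses of size at most $N^{-1+o(1)}$ and transfer functions that are uniformly smooth near that point. Let the stability matrix have spectral radius at most $\rho<1$ and root-mean-square entry at most $J/N$. Up to factors $N^{o(1)}$, the worst-case expansion parameter is $h=(1-\rho)^{1-4\lfloor J^2\rfloor}/N$ for fixed non-integer $J^2>1$. For $J\to\infty$ it is $h=e^{4\kappa(\rho)J^2}/N$, where $\kappa$ is explicit and $\kappa(0)=1/2$.

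If $h$ is a negative power of $N$, the expansions of rates and input cumulants hold to every order in every such network, over polynomial times and outside a very rare escape event. If $h$ is a positive power of $N$, an explicit threshold-quadratic network obeying Dale's law explodes with probability tending to one. In particular, explosion can occur with all eigenvalues equal to zero when $J^2=c\log N$, for any $c>1/2$, and the constant $1/2$ is sharp.

## Introduction

Theories that connect wiring to spiking statistics usually expand around a mean-field state. To apply one to a given circuit, we need to know whether the spiking network stays near that state and whether the neglected terms are small.

Ocker, Josić, Shea-Brown and Buice [1] developed such an expansion for linear-nonlinear-Poisson networks, or nonlinear Hawkes processes, ordered by the number of loops in Feynman diagrams. They proposed two ways to keep fluctuations under control: weights of order $1/N$, and stability of the mean-field state, measured by a spectral radius. They also found that threshold-quadratic networks can run away before that radius reaches one, and gave a one-loop test for this instability. Kordovan and Rotter [2] completed the one-loop covariance, and Todorov and Truccolo [3] compared one-loop stability predictions with other approximations.

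Rigorous results include stationarity under a global Lipschitz condition [4], mean-field limits and their Gaussian fluctuations [5, 6], and higher corrections for finite-dimensional population models [7]. Agathe-Nerine [8] proved stability over polynomial times for subcritical excitatory networks sampled from a fixed kernel. These limit theorems hold the macroscopic model fixed as $N$ grows. They do not say how far the $1/N$ scaling can be relaxed, or how far ahead of the mean-field bifurcation a runaway can occur.

Eigenvalues alone are known to be an incomplete guide. Feedforward structure can amplify activity and noise in a stable circuit [9–12], and it can hasten noise-driven escape [13]. In fluid dynamics, transient amplification combined with quadratic feedback is a classical route to instability [14]. Our examples use that mechanism.

Here we find the exact worst-case boundary, on the scale of powers of $N$, for weakly coupled networks with alpha-function synapses and locally smooth transfer functions. We make three points. First, two norms of the linear response control the loop expansion at every order. Second, the spectral radius and the root-mean-square coupling bound these norms, and one family of networks attains the resulting estimates. It matches both the size of every loop correction to the rates and the escape probability. Third, just beyond the boundary these networks explode while passing the one-loop test of [1]. All proofs are in Materials and Methods.

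## Results

### Model and diagrams

We use the synaptic filter of [1], $g(t)=te^{-t}$ for $t\ge0$, with time measured in synaptic time constants. Neuron $i$ has spike count $N_i(t)$ and intensity

$$
r_i(t)=\phi_i(\bar u_i+x_i(t)),\qquad 
x_i(t)=\sum_{j=1}^N W_{ij}\int_0^t g(t-s)\,\big(dN_j(s)-\bar r_j\,ds\big), \tag{1}
$$

where $\bar r_j=\phi_j(\bar u_j)$. This is the model of [1] with constant drive $\bar u-W\bar r$ and a mean-field history before time zero. We write $\phi_i^{(q)}$ for derivatives at $\bar u_i$. The stability matrix is $\Psi_{ij}=\phi_i^{(1)}W_{ij}$.

All statements concern sequences of networks with $N\to\infty$ that satisfy two assumptions.

- **(A1)** $\max_{i,j}|W_{ij}|\le N^{-1+o(1)}$.
- **(A2)** Each $\phi_i$ is continuous and nonnegative. For a fixed $x_0>0$, it is smooth on $[\bar u_i-x_0,\bar u_i+x_0]$. There, $\phi_i$ and each of its derivatives are bounded independently of $i$ and $N$.

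We write $X\lesssim Y$ for $|X|\le N^{o(1)}Y$, uniformly over neurons and the stated times. For positive quantities, $X\approx Y$ means that both $X\lesssim Y$ and $Y\lesssim X$. The Euclidean operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

The *escape time* $\tau$ is the first time that some $|x_i|$ reaches $x_0$. The *explosion time* $\zeta\ge\tau$ is the time at which infinitely many spikes have occurred. Since explosion is possible, we set $x=0$ from $\tau$ onward when computing mean rates and cumulants.

Let $dM_j=dN_j-r_j\,dt$, and let $\omega_j(x)=\phi_j(\bar u_j+x)-\bar r_j-\phi_j^{(1)}x$ be the nonlinear part of the transfer function. Solving the linear part of Eq. (1) gives, for $t<\zeta$,

$$
x=R*\big(dM+\omega(x)\,dt\big),\qquad R=\sum_{\nu\ge0}W\Psi^\nu g^{*(\nu+1)}. \tag{2}
$$

In the notation of [1], $R=\mathbf g*\Delta$ is a propagator followed by a filter edge.

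A diagram has $n$ labelled external legs and finitely many vertices. Each vertex has $q\ge0$ ordered incoming legs. Every leg originates at a vertex, and there are no directed cycles. A vertex from which $p$ legs originate has type $(p,q)$. We require $p\ge1$ and exclude the types $(1,0)$ and $(1,1)$.

A vertex at neuron $j$ and time $s$ contributes $\phi_j^{(q)}/q!$, and a leg from $(j,s)$ to $(i,t)$ contributes $R_{ij}(t-s)$. Vertex labels are summed over neurons and integrated over $s\ge0$. These are the rules of [1] with the Wick multiplicities included, as in [2].

Connected diagrams give the expansion of input cumulants. Diagrams for the rate $r_i(t)$ are obtained by joining $q\ge1$ external legs at $(i,t)$, with weight $\phi_i^{(q)}/q!$. We write $r_{i,L}(t)$ for the sum of those with $L$ loops.

### Two gains control the expansion at every order

Let $1\le B\le A$ bound the peak gain and the total gain of the linearized network:

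$$
\sup_{\nu\ge0}\|\Psi^\nu\|\lesssim B,\qquad \sum_{\nu\ge0}\|\Psi^\nu\|\lesssim A. \tag{3}
$$

Define

$$
\delta=\sqrt{AB/N},\qquad h=(A\delta)^2=A^3B/N. \tag{4}
$$

Heuristically, spiking noise produces input fluctuations of size up to $\delta$. A fluctuation $x$ can return through the nonlinearity with size $Ax^2$, which overtakes $x$ when $x$ reaches $1/A$. The parameter $h$ compares these two scales.

**Theorem 1.** *Assume (A1), (A2) and Eq. (3), with $h\le N^{-c}$ for a fixed $c>0$.*

*(a) For every $T>0$, $\ \mathbb P(\tau\le T)\le(1+T)\exp(-N^{-o(1)}/h)$.*

*(b) Fix $n\ge1$, $L\ge0$ and $C>0$. At times up to $N^C$, and with $x$ set to zero after escape,*

$$
\Big\langle\prod_{a=1}^n x_{i_a}(t_a)\Big\rangle_c-\big(\text{connected diagrams with at most }L\text{ loops}\big)\lesssim \frac{h^{n+L}}{A^n},
$$

$$
\langle r_i(t)\rangle-\bar r_i-\sum_{l=1}^L r_{i,l}(t)\lesssim \frac{h^{L+1}}{A}.
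$$

When the gains are bounded, $h=1/N$. This proves the system-size counting proposed in [1].

### Coupling strength and stability limit the gains

Now suppose that we know only

$$
\text{spectral radius of }\Psi\le\rho<1,\qquad \|\Psi\|_F\le J. \tag{5}
$$

The second condition says that the root-mean-square entry of $\Psi$ is at most $J/N$. Put $d=1-\rho$ and

$$
\kappa(\rho)=\sup_{v>0}F(\rho,v),\qquad F(\rho,v)=\frac{\log(1+v)}{2\,[\rho^2+(1-\rho)^2v]}. \tag{6}
$$

In particular, $\kappa(0)=1/2$. We study two regimes, each indexed by a fixed $\gamma>0$.

- **Regime I (approach to the bifurcation).** $J$ is fixed, $k<J^2<k+1$ for an integer $k\ge1$, and $d=N^{-\gamma/(4k-1)+o(1)}$. Set $B=d^{1-k}$.
- **Regime II (growing coupling).** $J\to\infty$ and $4\kappa(\rho)J^2=(\gamma+o(1))\log N$, where $\rho$ may depend on $N$. Set $B=e^{\kappa(\rho)J^2}$.

In both regimes set $A=B/d$, so that

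$$
h=\frac{B^4}{Nd^3}=N^{\gamma-1+o(1)}. \tag{7}
$$

**Theorem 2.** *In either regime, Eq. (5) implies Eq. (3) with these values of $A$ and $B$. Hence, if $\gamma<1$, Theorem 1 applies to every sequence of networks satisfying (A1), (A2) and Eq. (5).*

### A chain with quadratic feedback attains the limits

Give every neuron the transfer function $\phi(u)=\frac12\max(u,0)^2$ and the operating point $\bar u=1$. Then $\bar r=1/2$ and $\Psi=W$, and (A2) holds with $x_0=1/2$.

Form excitatory populations $1,\dots,m,E$ and an inhibitory population $I$, each with $N_0=\lfloor N/(m+2)\rfloor$ neurons. Leave any remaining neurons unconnected. A synapse from population $a'$ to population $a$ has weight $P_{aa'}/N_0$.

The first $m$ populations form a chain. Their block of $P$ is the lower triangular matrix $U$ with

$$
U_{aa}=\rho,\qquad U_{aa'}=d\,v\,(1+v)^{-(a-a')/2}\quad(a>a'). \tag{8}
$$

The only other nonzero entries are

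$$
P_{Em}=2\epsilon,\qquad P_{Im}=\epsilon,\qquad P_{1E}=\epsilon,\qquad P_{1I}=-2\epsilon. \tag{9}
$$

If the input to $I$ is displaced by $y$, the input to $E$ is displaced by $2y$. Their effects on the start of the chain cancel at linear order and leave a term $\epsilon y^2$. The feedback therefore has no effect on the eigenvalues.

We choose the parameters as follows.

- In regime I, take $m=k$. Take $d^2v$ and $\epsilon$ to be positive constants with $k(1+d^2v)+10\epsilon^2\le J^2$.
- In regime II, let $v$ maximize $F(\rho,\cdot)$ on $[1/J,\infty)$. Take $\epsilon=1/4$ and $m=\lfloor (J^2-1)/(\rho^2+d^2v)\rfloor$.

**Theorem 3.** *In either regime and for every $\gamma>0$, these networks satisfy (A1), (A2) and Eq. (5). They obey Dale's law: each neuron's outgoing weights have one sign. The largest weight is $O(1/N)$ in regime I and $O(J^3/N)$ in regime II. There is a time $T_0\lesssim1/d$ with the following properties.*

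*(a) For each fixed $L\ge1$, every inhibitory neuron has $r_{i,L}(t)\approx h^L/A$ for $t\ge T_0$.*

*(b) If $\gamma<1$, then $\mathbb P(\zeta\le T_0)=\exp(-N^{1-\gamma+o(1)})$.*

*(c) If $\gamma>1$, then $\mathbb P(\zeta\le T_0)\to1$.*

For $\gamma<1$, part (a) and Theorem 1 at order $L+1$ show that the rate error after $L$ loops is $\approx h^{L+1}/A$. Thus the power of $N$ in that error is optimal at every order, and so is the power in the escape probability. Table 1 lists the boundary $\gamma=1$.

**Table 1. The boundary between guaranteed validity and possible explosion.**

| Held fixed | Boundary |
|---|---|
| $1<J^2<2$ | $1-\rho=N^{-1/3}$ |
| $2<J^2<3$ | $1-\rho=N^{-1/7}$ |
| $k<J^2<k+1$ | $1-\rho=N^{-1/(4k-1)}$ |
| $0\le\rho<1$ | $J^2=\log N/(4\kappa(\rho))$ |
| $\rho=0$ | $J^2=\frac12\log N$ |

### Explosion can evade the one-loop stability test

The test in [1] replaces $\Psi$ by $\Psi+\Gamma_1$. At zero frequency,

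$$
(\Gamma_1)_{ij}=\frac{\phi_i^{(2)}}2\sum_l\Big(\int_0^\infty R_{il}(t)^2\,dt\Big)\phi_l^{(1)}W_{lj}.
$$

**Corollary 4.** *Fix $L\ge1$ and $1<\gamma<4L/(4L-1)$. In the networks of Theorem 3, the first $L$ loop corrections to every firing rate tend to zero uniformly in time. The spectral radius of $\Psi+\Gamma_1$ is below one for large $N$. Nevertheless, the networks explode by time $T_0$ with probability tending to one.*

### The largest synapse has the same critical order

One can also read the $1/N$ condition of [1] as a bound on every individual weight.

**Proposition 5.** *Assume (A2), a spectral radius at most a fixed $\rho<1$, and $\max|W_{ij}|=o(\sqrt{\log N}/N)$. Then Theorem 1 holds with $A=B=1$. Conversely, there are threshold-quadratic networks obeying Dale's law, with $\Psi$ nilpotent and $\max|W_{ij}|=O(\sqrt{\log N}/N)$, in which $\tau=O(\log^2N)$ with probability tending to one, for $x_0=1/2$.*

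## Discussion

### How far the expansion can be pushed

The two conditions proposed in [1] do justify the loop expansion, but they leave little room. At a fixed stability margin, weights can exceed $1/N$ only by a factor of order $\sqrt{\log N}$ before the guarantee is lost. At fixed coupling, each additional unit of $J^2$ allows one more nearly critical population in the chain. This widens the range of margins over which runaway can occur.

These are worst-case statements, and they do not imply that a typical random network fails at these scales. For a specified family of networks, one can compute the gains in Eq. (3) and apply Theorem 1 directly.

### Relation to earlier work

The first row of Table 1 is the classical scaling near a saddle-node, where the escape barrier is cubic in the relaxation rate [15]. We know of no earlier derivation of the other rows as sharp boundaries.

The matrix estimate behind Theorem 2 is of Carleman type [16] and rests on a singular-value inequality of Hong and Pan [17]. Triangular Toeplitz matrices such as Eq. (8) are known to be extremal in related resolvent problems for contractions [18]. Our contribution is the nonlinear stochastic analysis: error bounds at all loop orders that track the gains, and spiking networks that attain the rate and escape bounds.

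### Open questions

We do not settle the critical window $\gamma=1$, integer values of $J^2$ in regime I, or the best constant in Proposition 5. The proofs are written for the alpha-function filter only.

## Materials and Methods

### Propagator and noise estimates

Let $g_0(t)=e^{-t}$, so that $g=g_0*g_0$. Then $R=g_0*f$, where

$$
f(t)=\sum_{\nu\ge0}W\Psi^\nu\,\frac{t^{2\nu}e^{-t}}{(2\nu)!}.
$$

For $\nu\ge1$, write $W\Psi^\nu=W\Psi^{\nu-1}\,\mathrm{diag}(\phi^{(1)})\,W$. Rows and columns of $W$ have Euclidean norm $\lesssim N^{-1/2}$, so $(W\Psi^\nu)_{ij}\lesssim\|\Psi^{\nu-1}\|/N$. The scalar functions in the sum each have integral one, and their sum is at most one. Eq. (3) therefore gives

$$
\|f_{ij}\|_\infty,\ \|R_{ij}\|_\infty\lesssim B/N,\qquad \|f_{ij}\|_1,\ \|R_{ij}\|_1\lesssim A/N. \tag{10}
$$

The next lemma makes the usual exponential martingale bound uniform in time. It needs no bound on the rates.

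**Lemma 6.** *Let $M_j$ be finitely many compensated jump processes, defined up to their explosion time $\zeta$. Suppose they have rates $r_j$, unit jumps of predictable sign, and no simultaneous jumps. Let $f_j$ be deterministic with $|f_j|\le\beta$, and let $0<\theta\le1$ and $b>0$. Outside an event of probability at most $2(1+T)e^{-b}$,*

$$
\Big|\sum_j g_0*f_j*dM_j\Big|(t)\le\theta\sum_j (g_0*|f_j|*r_j)(t)+\frac{b\beta}\theta
$$

*for all $t\le T$ with $t<\zeta$.*

*Proof.* Put $Z=(\theta/\beta)\sum_j(f_j*dM_j-\theta|f_j|*r_j)$. For $|u|\le\theta$ we have $e^u-1-u\le\theta|u|$. For each fixed $s$, the exponential supermartingale with integrands $\theta f_j(s-\cdot)/\beta$ thus gives $\langle e^{Z(s)}1_{s<\zeta}\rangle\le1$. By Jensen's inequality,

$$
e^{(g_0*Z)(t)}\le1+\int_0^{T\wedge\zeta}e^{Z(s)}\,ds
$$

for all the stated $t$. The right side has mean at most $1+T$. Apply Markov's inequality, and repeat with $-f_j$. ∎

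### Proof of Theorem 1

**Escape.** Let $X(t)=\max_i\sup_{s\le t}|x_i(s)|$. For $1\le b\le1/h$, apply Lemma 6 to each row of Eq. (2) with $\theta=\sqrt{bB/(AN)}\le1$. Before $\tau$ the rates are bounded and $|\omega_j(x)|\le Cx^2$.

By Eq. (10), there is $\Lambda=N^{o(1)}$, independent of $b$ and $T$ and at least $\max(1,1/x_0)$, such that

$$
X(t)\le\Lambda\sqrt b\,\delta+\Lambda AX(t)^2\qquad(t\le T\wedge\tau)
$$

outside an event of probability at most $2N(1+T)e^{-b}$.

If $bh\le1/(64\Lambda^4)$, the value $X=2\Lambda\sqrt b\,\delta$ violates this inequality and is smaller than $x_0$. Since $X$ is continuous and starts at zero, it never reaches that value, and $\tau>T$. Taking $b=1/(64\Lambda^4h)$ proves (a).

**Moment bounds.** Call a quantity *negligible* if it is smaller than every negative power of $N$. Taking $b=\log^2N$ and $T=N^C$ shows that $\tau>T$ and $X(T)\lesssim\delta$, outside an event of negligible probability.

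For a leg $e=(i,t)$ with $t\le T$, put $R_{ej}(s)=R_{ij}(t-s)$, which is zero for $s>t$. Define

$$
Y_e(s)=\sum_j\int_0^{s\wedge\tau}R_{ej}(s')\,\big(dM_j(s')+\omega_j(x_j(s'))\,ds'\big).
$$

On $\{\tau>T\}$ we have $Y_e(s)=x_i(t)$ for $s\ge t$.

The martingale part of $Y_e$ has jumps $\lesssim B/N\le\delta$ and predictable quadratic variation $\lesssim\delta^2$. The drift is always $\lesssim A$, and it is $\lesssim A\delta^2\le\delta$ outside a negligible event. Bernstein's inequality for martingales now gives, for each fixed $n$,

$$
\langle|Y_e(s)|^n\rangle\lesssim\delta^n. \tag{11}
$$

**Generating the diagrams.** A spike of neuron $j$ at time $s$ adds $R_{ej}(s)$ to each $Y_e$. For a finite list $\mathcal E$ of legs, the product rule gives the exact identity

$$
\Big\langle\prod_{e\in\mathcal E}Y_e(s)\Big\rangle
=\sum_{\emptyset\ne S\subseteq\mathcal E}\sum_j\int_0^s ds'\prod_{e\in S}R_{ej}(s')\,
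\Big\langle 1_{s'<\tau}V_{|S|,j}(x_j(s'))\prod_{e\notin S}Y_e(s')\Big\rangle. \tag{12}
$$

Here $V_{1,j}=\omega_j$, and $V_{p,j}(x)=\phi_j(\bar u_j+x)$ for $p\ge2$. The martingale terms have mean zero because the rates are bounded before $\tau$.

Expand $V_{p,j}$ by Taylor's theorem. Replace $1_{s'<\tau}x_j(s')^q$ by $Y_{(j,s')}(s')^q$, at negligible cost. Each resulting term closes $p=|S|$ legs at a vertex of type $(p,q)$ and opens $q$ new legs.

By Eq. (10), the sum and integral at this vertex are $\lesssim A(B/N)^{p-1}$, uniformly in the labels of its legs. Relative to the bound in Eq. (11), the step contributes the factor

$$
A(B/N)^{p-1}\delta^{q-p}=A^{4-2p-q}\,h^{(p+q-2)/2}. \tag{13}
$$

Every allowed type has $2p+q\ge4$, with equality only for $(1,2)$ and $(2,0)$.

Define the *degree* of a term as the sum of $p+q-2$ over its vertices. Fix $D$ and iterate Eq. (12), stopping a branch when no legs remain or its degree exceeds $D$. Take each Taylor expansion through order $D+1$. By Hölder's inequality, its remainder obeys the bound for a term of degree greater than $D$.

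The iteration is finite. A step of degree zero removes two legs, and any other step increases the number of legs by at most its degree. Each diagram of degree at most $D$ arises exactly once for each time ordering of its vertices, since Eq. (12) always selects the latest remaining vertex. Hence

$$
\Big\langle\prod_{a=1}^n x_{i_a}(t_a)\Big\rangle-\big(\text{diagrams of degree at most }D\big)\lesssim\delta^nh^{(D+1)/2}. \tag{14}
$$

By Eq. (13), a single diagram of degree $D$ is $\lesssim\delta^nh^{D/2}$. It gains a further factor $1/A$ if it has a vertex of a type other than $(1,2)$ and $(2,0)$. These bounds on single diagrams hold at all times and do not require $h$ to be small.

**Cumulants and rates.** Diagram values multiply over connected components, and degrees add. The moment-cumulant formula therefore turns Eq. (14) into the same estimate for cumulants and connected diagrams. By Euler's formula, a connected diagram with $l$ loops has degree $2l+n-2$. Taking $D=2L+n-1$ gives the first estimate in (b).

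For the rate, expand $\phi_i$ through order $2L+1$. The remainder has mean $\lesssim\delta^{2L+2}\le h^{L+1}/A$. A diagram whose $q$ external legs are joined to give $l$ loops has degree $2l-q$, so it is $\lesssim h^l/A^q$. Applying Eq. (14) to $\langle x_i^q\rangle$ with $D=2L+1-q$ gives the second estimate. ∎

We record the bound just obtained, which holds for any $h$:

$$
r_{i,l}(t)\lesssim h^l/A. \tag{15}
$$

### Proof of Theorem 2

**Properties of $\kappa$.** For fixed $v$, the expression $\rho^2+(1-\rho)^2v$ decreases in $\rho$ until $\rho=v/(1+v)$, where it attains its minimum $v/(1+v)$. Thus

$$
F(\rho,v)\le\bar F(v):=\frac{(1+v)\log(1+v)}{2v},
$$

with equality at $v_\rho=\rho/(1-\rho)$. The function $\bar F$ increases from $\bar F(0+)=1/2$.

Let $\rho'\le\rho$. If $v\ge v_\rho$, then $F(\rho',v)\le F(\rho,v)$. If $v<v_\rho$, then $F(\rho',v)\le\bar F(v_\rho)=F(\rho,v_\rho)$. So $\kappa$ is nondecreasing. Also $\kappa(\rho)\ge\frac12\max(1,\log(1/d))$. In regime II it follows that $J^2=O(\log N)$ and $1/d=N^{o(1)}$.

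**A resolvent bound.** Put $\Psi$ in Schur form, with diagonal entries $z_a$ in order of decreasing modulus. Let $s_a$ be the squared norm of the off-diagonal part of column $a$. Then $\sum_a(|z_a|^2+s_a)\le J^2$.

For $|w|>\rho$, column $a$ of $w-\Psi$ has length $\ell_a=(|w-z_a|^2+s_a)^{1/2}$. Following [17], divide each column by its length. The squared singular values of the resulting matrix sum to $N$. By the arithmetic-geometric mean inequality, its $N-1$ largest singular values have product at most $\sqrt e$. Comparison with its determinant gives

$$
\|(w-\Psi)^{-1}\|\le\frac{\sqrt e}{\min_a\ell_a}\prod_a\frac{\ell_a}{|w-z_a|}. \tag{16}
$$

We insert this bound into $\Psi^\nu=(2\pi i)^{-1}\oint w^\nu(w-\Psi)^{-1}dw$.

**Regime I.** Use the circle $|w|=1-d/2$. For $a>k$ we have $|z_a|\le J/\sqrt{k+1}<1$, so $|w-z_a|\ge c_0>0$ for large $N$. The factors with $a>k$ have product at most $\exp(J^2/2c_0^2)$. The ratio $\prod_{a\le k}\ell_a/\min_a\ell_a$ is also bounded. Hence

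$$
\|(w-\Psi)^{-1}\|\le C\prod_{a\le k}|w-z_a|^{-1}.
$$

For $|z|\le1-d$, we have $\oint|w-z|^{-k}|dw|\le Cd^{1-k}\log(2/d)$. Hölder's inequality yields $\|\Psi^\nu\|\lesssim B(1-d/2)^\nu$.

**Regime II.** Use the circle $|w|=1-d/J$, on which $|w-z_a|\ge(1-1/J)(1-|z_a|)$. Concavity of the logarithm, Eq. (6) and monotonicity of $\kappa$ give

$$
\log\frac{\ell_a}{|w-z_a|}=\frac12\log\Big(1+\frac{s_a}{|w-z_a|^2}\Big)\le\frac{\kappa(\rho)\,(|z_a|^2+s_a)}{(1-1/J)^2}.
$$

Also $\min_a\ell_a\ge d/2$. The resolvent is therefore $\lesssim B$, and $\|\Psi^\nu\|\lesssim B(1-d/J)^\nu$.

In both regimes, summing over $\nu$ proves Eq. (3). ∎

### Linear response of the chain

**Parameters in regime II.** Differentiation shows that $F(\rho,v)$ decreases in $v$ once $d^2v\ge3$. The chosen $v$ therefore satisfies $1/(1+J)\le\rho^2+d^2v\le4$. It follows that $m\to\infty$ and $m\le2J^3$.

Values of $F$ on $(0,1/J]$ are at most $\bar F(1/J)=1/2+o(1)$. Its value at $\max(v_\rho,1/J)$ is at least $1/2-o(1)$. The chosen $v$ thus has $F(\rho,v)=(1-o(1))\kappa(\rho)$, and

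$$
(1+v)^{(m-1)/2}\approx B. \tag{17}
$$

Eq. (17) also holds in regime I, where $v$ is a constant multiple of $d^{-2}$.

**The hypotheses.** The entries of $P$ are bounded, so all weights are $O(m/N)$. Summing the geometric series in Eq. (8) gives

$$
\|\Psi\|_F^2=\|P\|_F^2\le m(\rho^2+d^2v)+10\epsilon^2\le J^2.
$$

The off-diagonal blocks of $P$ are $P_{\rm in}=\epsilon\,e_1(1,-2)$ and $P_{\rm out}=\epsilon\,(2,1)^{\mathsf T}e_m^{\mathsf T}$. Since $P_{\rm in}P_{\rm out}=0$,

$$
P^\nu=\begin{pmatrix}U^\nu&U^{\nu-1}P_{\rm in}\\ P_{\rm out}U^{\nu-1}&P_{\rm out}U^{\nu-2}P_{\rm in}\end{pmatrix}\qquad(\nu\ge2). \tag{18}
$$

The spectral radius is therefore $\rho$. Theorem 2 and Eq. (10) apply.

**Signs and total gain.** Let $\mathcal R=\sum_{\nu\ge1}P^\nu g^{*\nu}$, so that entries of $R$ are entries of $\mathcal R/N_0$. By Eqs. (9) and (18), all columns of $\mathcal R$ except column $I$ are nonnegative. Column $I$ is $-2$ times column $E$, and row $E$ is twice row $I$.

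Write $K_a=\mathcal R_{Ia}$ and $K=K_E$. Then $K_I=-2K$ and

$$
K=\epsilon^2\sum_{\nu\ge0}(U^\nu)_{m1}\,g^{*(\nu+2)}. \tag{19}
$$

With $z=(1+v)^{-1/2}$, the first column of $(1-U)^{-1}$ consists of the first $m$ Taylor coefficients in $w$ of

$$
\Big(d-\frac{dvzw}{1-zw}\Big)^{-1}=\frac{1-zw}{d\,(1-w/z)}.
$$

Its last entry is $d^{-1}\frac v{1+v}(1+v)^{(m-1)/2}$ if $m\ge2$, and $1/d$ if $m=1$. Eq. (17) now gives $\|K\|_1\approx A$.

**Time course.** For $a\le m$, the Laplace transform of $K_a$ at $\lambda$ is

$$
\epsilon\sum_{j=0}^{m-1}\frac{((U-\rho)^j)_{ma}}{[(\lambda+1-\sqrt\rho)(\lambda+1+\sqrt\rho)]^{j+1}}.
$$

Moreover, $K=\epsilon K_1*g$. Each $|K_a|$ is thus a nonnegative combination of convolutions of at most $2m+2$ exponential densities. In every such convolution the smallest decay rate is $1-\sqrt\rho\in[d/2,d]$. In particular, $K(t+s)\ge e^{-ds}K(t)$ for $s\ge0$.

Set $T_1=8(m+1+\log^2N)/d\lesssim1/d$. Markov's inequality with the weight $e^{dt/4}$ gives

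$$
\int_{T_1}^\infty|K_a|\le e^{-2\log^2N}\,\|K_a\|_1. \tag{20}
$$

There is therefore $t_0\le T_1$ with $K(t_0)\ge\|K\|_1/(2T_1)$. It follows that

$$
K(t)\gtrsim B\qquad\text{for }t_0\le t\le t_0+2/d. \tag{21}
$$

We take $T_0=6\lceil\log N\rceil T_1$.

### Proof of Theorem 3

**Loop corrections.** Since $B\le A$, we have $A\ge(Nh)^{1/4}=N^{\gamma/4+o(1)}$. Rate diagrams with more than one external leg are $\lesssim h^L/A^2$. So are those containing a vertex of a type other than $(1,2)$ and $(2,0)$. It suffices to show that the remaining diagrams sum to $\gtrsim h^L/A$.

A $(2,0)$ vertex uses the same column of $\mathcal R$ twice, so it contributes no sign. Sum each $(1,2)$ vertex over the populations $E$ and $I$ together. The result uses column $E$ for its outgoing leg and row $I$ for its incoming legs, with coefficient $\frac12(1\cdot2^2-2\cdot1^2)=1$. After this grouping every term is nonnegative, and we may keep just one.

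Keep the term $y_L$ defined by

$$
y_1=K*\Big(\frac1{2N_0}\int_0^{\,\cdot}K^2\Big),\qquad y_{l+1}=K*(y_ly_1).
$$

It has $L$ loops. By Eqs. (20) and (21), $y_1(t)\gtrsim A\delta^2=h/A$ for $t\ge3T_1$. Induction gives $y_l(t)\gtrsim h^l/A$ for $t\ge(l+2)T_1$. Together with Eq. (15), this proves (a).

Parts (b) and (c) take four steps.

**Step 1: an inequality valid up to explosion.** Let $y$ be the input displacement of population $I$. Let $M_a$ be the sum of the spike martingales in population $a$. Eq. (2) becomes

$$
y=\frac1{N_0}\sum_aK_a*dM_a+\Phi,\qquad \Phi=\sum_{a\le m}K_a*\omega(x_a)+K*\Omega(y),
$$

where $\Omega(y)=\omega(2y)-2\omega(y)$.

Here $\omega(x)=x^2/2$ for $x\ge-1$, and $\omega(x)=-x-1/2$ otherwise. Consequently $\Omega(y)=y^2$ for $y\ge-1/2$, and $\Omega(y)\ge1/4$ otherwise. Thus $\Phi\ge K*y_+^2$, where $y_+=\max(y,0)$. The same formulas show that, for $0<\eta\le1$,

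$$
|r_a-\tfrac12|\le\eta+\frac{2\,\omega(x_a)}\eta,\qquad |r_E-\tfrac12|+2|r_I-\tfrac12|\le2\eta+\frac{6\,\Omega(y)}\eta. \tag{22}
$$

Generate the spikes of population $a$ from an independent planar Poisson process, keeping the points below the curve $N_0r_a(t)$. The points below height $N_0/2$ form a homogeneous Poisson process. Let $M_a^0$ be its compensated count. Then $M_a-M_a^0$ is a compensated process with unit jumps of predictable sign and rate $N_0|r_a-\frac12|$. Define

$$
\xi=\frac1{N_0}\sum_aK_a*dM^0_a.
$$

For $1\le b\le N$, set $\eta=(bB/(AN))^{1/3}$. Apply Lemma 6 to the processes $M_a-M^0_a$ with $\theta=\eta/12$. Each entry of $f$ has constant sign in this network, so $g_0*|f_{ij}|=|R_{ij}|$. By Eq. (22), the contribution of these processes to $y$ has absolute value at most $\Phi/2+N^{o(1)}A\eta^2$. Note that $A\eta^2=\sqrt{b\eta}\,\delta$.

Apply the lemma again to $\xi$, with $\theta=\eta^{3/2}$. Outside an event of probability at most $4(1+T_0)e^{-b}$, we obtain

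$$
y\ge\xi-\Lambda\sqrt{b\eta}\,\delta+\tfrac12K*y_+^2,\qquad|\xi|\le\Lambda\sqrt b\,\delta, \tag{23}
$$

for all $t\le T_0$ with $t<\zeta$. The factor $\Lambda=N^{o(1)}$ does not depend on $b$. We enlarge it so that $\Lambda\ge\log^2N$ and so that it absorbs the implicit factors in the two uses of Eq. (21) below.

Now choose

$$
\mu=\lceil\Lambda^{20}/h\rceil,\qquad b=\mu\Lambda.
$$

Because $\gamma>0$, both $b/N$ and $\eta$ are bounded by negative powers of $N$. The probability that Eq. (23) fails is $o(10^{-\mu})$.

**Step 2: an initial fluctuation.** For $0\le i<\lceil\log N\rceil$, average $\xi$ over the interval of length $1/d$ that starts at $(3i+2)T_1$. Let $X_i$ be the part of this average due to the increments of $M^0$ in $[3iT_1,3(i+1)T_1]$. The omitted part is zero for $i=0$. For other $i$ it has negligible mean absolute value, by Eq. (20).

The $X_i$ are independent, identically distributed, compensated Poisson integrals. Their jumps are $\lesssim B/N$. By Eq. (21), the integrand for population $E$ is $\gtrsim B/N_0$ over a time span $1/d$. Their variance therefore satisfies $\sigma^2\gtrsim B^2/(Nd)=\delta^2$, and we may assume $\sigma\ge2\delta/\Lambda$.

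Splitting the Poisson processes writes $X_i$ as a sum of $\mu$ independent parts, each of variance $\sigma^2/\mu$. In each part, the ratio of the largest jump to the standard deviation is $\lesssim\eta^{3/2}$, which tends to zero. By the central limit theorem, each part exceeds its standard deviation with probability at least $1/10$ for large $N$. Hence

$$
\mathbb P(X_i\ge\sqrt\mu\,\sigma)\ge10^{-\mu}.
$$

Consider the event that Eq. (23) holds and that $\xi$ has average at least $\sqrt\mu\,\delta/\Lambda$ on one of the intervals. Using $i=0$, its probability is at least $10^{-\mu}/2$. If $\gamma>1$, then $\mu=1$ for large $N$, and independence shows that its probability tends to one.

It remains to show that this event forces $\zeta\le T_0$. Suppose that it occurs and that $\zeta>T_0$.

**Step 3: repeated squaring.** Call the successful interval $\mathcal I_0$, and put $\mathcal I_{j+1}=\mathcal I_j+t_0+1/d$. Let $\bar y_j$ be the average of $y$ on $\mathcal I_j$. Since $\eta$ is polynomially small, Eq. (23) gives $\bar y_0\ge\sqrt\mu\,\delta/(2\Lambda)$.

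Suppose that $\bar y_j\ge\sqrt\mu\,\delta/(2\Lambda)$. For $t\in\mathcal I_{j+1}$ and $s\in\mathcal I_j$, the delay $t-s$ lies in the interval of Eq. (21). Jensen's inequality and Eq. (23) give

$$
y(t)\ge\frac A\Lambda\,\bar y_j^2-2\Lambda^2\sqrt\mu\,\delta\ge\frac A{2\Lambda}\,\bar y_j^2 .
$$

The last inequality uses $A\sqrt\mu\,\delta=\sqrt{\mu h}\ge\Lambda^{10}$.

The quantity $A\bar y_j/(2\Lambda)$ starts above $2$ and is at least squared at each step, so the induction continues. After $\lceil\log N\rceil$ steps, $y\ge H$ on an interval of length one, where $H$ exceeds every power of $N$.

**Step 4: explosion.** Below, $C$ denotes constants independent of $N$. Eqs. (8) and (17) give $U_{m1}\ge N^{-C}$; when $m=1$ this follows from $\rho\to1$. By Eq. (19), $K(t)\ge N^{-C}t^5$ on $[0,2]$. By Eq. (23), $y\ge\frac12K*y_+^2-N^C$.

Starting with the interval from Step 3, take adjacent intervals of lengths $1,\frac12,\frac14,\dots$. If $y\ge64^jH$ on the interval of length $2^{-j}$, then on the next interval

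$$
y\ge N^{-C}\,2^{-6j}\,(64^jH)^2-N^C\ge64^{j+1}H.
$$

All these intervals end before $T_0$. Hence $y$ is unbounded on $[0,T_0]$, which contradicts $\zeta>T_0$.

This proves (c). For $\gamma<1$ we have $\mu=N^{1-\gamma+o(1)}$, which gives the lower bound in (b). The upper bound follows from Theorem 1(a), since $\zeta\ge\tau$. ∎

### Proof of Corollary 4

By Eq. (15) and $A\ge N^{\gamma/4+o(1)}$, the first $L$ corrections are at most $N^{L(\gamma-1)-\gamma/4+o(1)}$. The exponent is negative in the stated range.

Eq. (10) gives $(\Gamma_1)_{ij}\lesssim\delta^2/N$, so $\|\Gamma_1\|\lesssim\delta^2$. For $|w|\ge1$, Eq. (3) gives $\|(w-\Psi)^{-1}\|\lesssim A$. The product of these norms is $\lesssim h/A$, which is polynomially small. Thus $w-\Psi-\Gamma_1$ is invertible for all $|w|\ge1$. Explosion follows from Theorem 3(c). ∎

### Proof of Proposition 5

Under the first hypothesis, $\|\Psi\|_F^2=o(\log N)$. Theorem 2 then applies in regime II for every $\gamma>0$, so both gains are $N^{o(1)}$.

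**Construction.** For the converse, use the transfer function and operating point of Theorem 3. Let $m=\lfloor\frac34\log_2N\rfloor$ and $n=\lceil\sqrt m\,\rceil$. Form $n$ groups of $N_0$ neurons, where $N_0$ is the largest multiple of $2^{n+2}$ not exceeding $N/n$. Leave the other neurons unconnected.

An Euler circuit of the complete directed graph with loops gives a sequence of groups $\pi(1),\dots,\pi(m)$ in which no ordered pair of consecutive groups repeats. Each group occurs at most $n+1$ times.

Give each neuron $n+2$ signs, with all sign patterns equally frequent within each group. The last sign defines a vector $\sigma$. For each $a$, define $\chi_a$ by a previously unused sign on group $\pi(a)$, and set it to zero elsewhere. Put

$$
W=\frac2{N_0}\Big(\sum_{a<m}\chi_{a+1}\chi_a^{\mathsf T}+\mathbf 1\sigma^{\mathsf T}\Big).
$$

The matrices in the sum over $a$ have disjoint supports, so $0\le\sigma_jW_{ij}\le4/N_0$. This gives Dale's law and the weight bound. The vectors $\chi_a,\mathbf 1,\sigma$ are mutually orthogonal, so $W$ is nilpotent.

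**Dynamics before escape.** The input has the form $x=z\mathbf 1+\sum_ay_a\chi_a$, with $y_1=0$. Before $\tau$ all neurons are in the quadratic range of $\phi$. Averaging over sign patterns gives

$$
z=\frac2{N_0}\,g*(\sigma\cdot dM),\qquad 
y_{a+1}=2g*\Big((1+z)y_a\,dt+\frac{\chi_a\cdot dM}{N_0}\Big).
$$

Let $T=4m\lceil\log N\rceil$. By Lemma 6, with probability tending to one, $z$ and all the filtered noise terms are $\lesssim N^{-1/2}$ up to $T\wedge\tau$. Induction gives $y_a\lesssim2^aN^{-1/2}$. Dropping $z$ therefore changes $y_m$ by $\lesssim2^m/N\le N^{-1/4}$. Thus $y_m=S+o(1)$, where

$$
S=\frac1{N_0}\sum_{a<m}2^{m-a}\,g^{*(m-a)}*(\chi_a\cdot dM).
$$

**Escape.** To define $S$ at all times, let every neuron fire at rate $1/2$ after $\tau$. All rates then lie in $[1/8,9/8]$. Conditional on the history at time $t-4m$, the value $S(t)$ is a constant plus a martingale increment. The increment has jumps $\lesssim N^{-1/4}$ and predictable quadratic variation between $V/8$ and $9V/8$, where

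$$
V=\frac1{N_0}\sum_{a<m}4^{m-a}\int_0^{4m}\big(g^{*(m-a)}\big)^2\gtrsim N^{1/2}.
$$

The lower bound uses the term $a=1$ and the fact that $g^{*(m-1)}$ has mass at least $1/2$ on $[0,4m]$.

By Burkholder's inequality, the increment has fourth moment $O(V^2)$. The Paley–Zygmund inequality, applied to $S(t)^2$, shows that $|S(t)|\ge1$ with conditional probability at least a fixed $c>0$. With probability tending to one, this happens at one of the times $4m,8m,\dots,T$. Before $\tau$, however, $|y_m|\le\max_i|x_i|<1/2$. Hence $\mathbb P(\tau\le T)\to1$. ∎
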